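# A Sharp Limit on Kernel Specialization in Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a network with several outputs, the neural tangent kernel of each output head can align preferentially with that head's own target. Shan and Bordelon identified this *kernel specialization*, argued from a symmetry ansatz that linear networks cannot develop it, and concluded that it requires nonlinearity. We determine what remains of this conclusion without the ansatz. We measure specialization by the mean diagonal entry $S$ of their kernel specialization matrix, so that $S=1$ when all heads share one kernel. For fully connected linear networks with $L$ hidden layers, the supremum of $S$ over tasks and weights is $L+1$. Under gradient flow from balanced weights, or from square scaled-orthogonal layers, the supremum over tasks and times is exactly a geometric constant $\Gamma_L=\frac1\pi\log L+O(1)$. For balanced networks that fit whitened data, the sharp leading term is $\frac1{2\pi}\log L$. In our whitened examples every head specializes, although the targets have equal norms and are pairwise nearly orthogonal. Such examples must be ill conditioned: a balanced network whose end-to-end map has condition number $\kappa\ge3$ satisfies $S\le\frac1\pi\log\log\kappa+O(1)$.

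## 1 Introduction

Neural networks (NNs) adapt their features to the task on which they are trained. A basic theoretical question is which parts of this adaptation come from nonlinearity, and which come from depth and gradient descent alone.

The neural tangent kernel (NTK) makes the question quantitative (Jacot et al., 2018). Outside the lazy regime, the NTK aligns with the targets during training (Fort et al., 2020; Baratin et al., 2021). Shan and Bordelon (2021) found a finer effect in multiclass ReLU networks: the subkernel of each head aligns most with its own target. They showed that this cannot occur in a linear network whose backpropagated signals have the same norm for every head at every layer. That implication is correct. However, the equality of norms was an ansatz, and it was the basis for their broader conclusion that specialization needs a nonlinear activation.

In this work, we ask how far their impossibility result extends once the ansatz is removed. For fully connected linear networks without biases, our main contributions are the following.

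- **An exact limit at every depth.** Gradient flow from balanced or square scaled-orthogonal weights keeps $S\le\Gamma_L=\frac1\pi\log L+O(1)$, for all data and at all times. Arbitrary weights can approach $L+1$ (Sec. 4).
- **Examples that approach the limit.** We construct regression tasks on which gradient flow from scaled identity matrices starts with identical subkernels, converges to zero loss, and brings $S$ arbitrarily close to $\Gamma_L$. Nonlinearity is therefore not necessary for specialization (Sec. 5.1).
- **The role of the data.** For balanced networks at zero loss, whitening the inputs halves the leading constant. Requiring nearly orthogonal targets of equal norm does not lower it further (Sec. 5.2). In balanced networks, a large $S$ requires a condition number doubly exponential in $S$ (Sec. 5.3).

## 2 Related Work

The conservation laws and decoupled solutions of deep linear networks are classical (Saxe et al., 2014; Arora et al., 2018; Du et al., 2018). Arora et al. expressed the dynamics of a balanced network through its end-to-end map, and Atanasov et al. (2021) gave the corresponding multi-output NTK. Kunin et al. (2024) studied initializations whose imbalance is a multiple of the identity. Recent work of Watanabe et al. (2026) examines how the depth-dependent kernel of a scalar predictor affects training time. These works describe the kernel but do not optimize specialization over tasks. We know of no earlier sharp bound on this quantity, and no earlier example in which training a fully connected linear network makes it unbounded.

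Several of our tools have precedents. The constant $\Gamma_L$ is a maximum diversity in the sense of Leinster and Meckes (2016), and Lemma A.1 is related to their theorem that maximum diversity does not depend on its order. The curve that defines $\Gamma_L$ appears in the study of random polynomials (Edelman and Kostlan, 1995). Our test vectors use Landau's (1913) device of truncating the series of $(1-r)^{-1/2}$. Finally, Cauchy and Löwner matrices often have logarithmic numerical rank (Beckermann and Townsend, 2017), which suggests why a logarithm appears. Our proofs do not depend on these results.

## 3 Preliminaries: Subkernels and Specialization

Let $L\ge1$ and $N=L+1$. We consider networks $f(x)=Wx$ with $W=W_N\cdots W_1$ and $C$ output heads. The $P$ training inputs are the columns of $X$, and head $c$ has target $y_c\in\mathbb R^P$. Logarithms are natural and implicit constants are absolute.

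Write $F_\ell=W_\ell\cdots W_1$, with empty products equal to $I$. The subkernel of head $c$ is the Gram matrix of its parameter gradients,

$$
K^{c,c}=\sum_{\ell=0}^L\alpha_\ell(c)\,X^\top F_\ell^\top F_\ell X,\qquad
\alpha_\ell(c)=\|e_c^\top W_N\cdots W_{\ell+2}\|^2 .
$$

Term $\ell$ comes from the layer $W_{\ell+1}$. The ansatz of Shan and Bordelon is that $\alpha_\ell(c)$ does not depend on $c$. With $\beta_\ell(d)=\|F_\ell Xy_d\|^2$, the overlap of subkernel $c$ with target $d$ is

$$
B(c,d)=y_d^\top K^{c,c}y_d=\sum_{\ell=0}^L\alpha_\ell(c)\beta_\ell(d). \tag{1}
$$

Their kernel specialization matrix (KSM) divides the alignment of subkernel $c$ with target $d$ by the mean alignment of all subkernels with that target. Setting $w_c=1/\|K^{c,c}\|_F$, we have

$$
\mathrm{KSM}(c,d)=\frac{w_cB(c,d)}{C^{-1}\sum_{c'}w_{c'}B(c',d)},\qquad
S=\frac1C\sum_c\mathrm{KSM}(c,c). \tag{2}
$$

We call $S$ the *specialization index*. It equals $1$ for identical subkernels. It takes its largest possible value, $C$, when each subkernel overlaps only its own target. All statements concern networks for which (2) is defined.

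Gradient flow on any continuously differentiable function of $W$ conserves the matrices

$$
\Lambda_\ell=W_{\ell+1}^\top W_{\ell+1}-W_\ell W_\ell^\top ,\qquad 1\le \ell\le L .
$$

A network is *balanced* if all $\Lambda_\ell$ vanish. We call it *isotropic* if it is balanced, or if all its layers are square and each $\Lambda_\ell$ is a multiple of $I$. The second case includes orthogonal initialization with an arbitrary gain in each layer, and so covers both small and large initial weights.

## 4 How Depth Limits Specialization

### 4.1 Specialization as a Division of Layers

By (1), heads differ only in how they weight the layers. We define the *layer profile* of head $c$ as the probability vector

$$
\rho_c(\ell)=\alpha_\ell(c)\beta_\ell(c)/B(c,c).
$$

The Cauchy–Schwarz inequality gives

$$
\sqrt{B(c,d)B(d,c)}\ \ge\ \sqrt{B(c,c)B(d,d)}\ \sum_\ell\sqrt{\rho_c(\ell)\rho_d(\ell)}. \tag{3}
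$$

Two heads can therefore specialize strongly against each other only if their profiles concentrate on different layers. With unrestricted weights, each head can have a layer to itself.

**Theorem 1.** *Every linear network with $L$ hidden layers has $S\le L+1$. There are tasks and zero-loss networks with $L+1$ heads whose KSM is arbitrarily close to $(L+1)I$.*

The proof is in Appendix A.

### 4.2 The Limit Imposed by Gradient Flow

In a balanced network, every profile is a mixture of geometric sequences in $\ell$ (Appendix B). Such a profile cannot peak at an interior layer. Profiles can still differ in their decay length, but there are only logarithmically many well-separated lengths between $1$ and $L$.

To make this count exact, consider the unit vectors

$$
\psi_r=\frac{(1,r,\dots,r^L)}{\|(1,r,\dots,r^L)\|},\qquad r\in[0,\infty],
$$

where $\psi_\infty=(0,\dots,0,1)$. These are the square roots of the geometric profiles. Define

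$$
\Gamma_L=\operatorname{dist}\big(0,\ \operatorname{conv}\{\psi_r:r\in[0,\infty]\}\big)^{-2}. \tag{4}
$$

**Theorem 2.** *Every isotropic network satisfies $S\le\Gamma_L$, for all inputs and targets. In particular, this holds throughout gradient flow from an isotropic initialization.*

*Suppose instead that $L\ge2$, that $W_2,\dots,W_L$ start as multiples of square orthogonal matrices, and that $W_1$ and $W_N$ start arbitrarily. Then $S\le\Gamma_{L-2}+2$ throughout gradient flow, where $\Gamma_0=1$.*

**Proposition 3.** *We have $\Gamma_1=\Gamma_2=2$, and for all $L\ge1$,*

$$
\frac1\pi\log L-O(1)\le\Gamma_L\le\frac1\pi\log L+4 .
$$

The proofs are in Appendices B and C. The bound is independent of the width, the number of heads and the training time. It also applies to every limit point of gradient flow with weight decay, from any initialization, because weight decay at rate $\xi>0$ gives $\dot\Lambda_\ell=-2\xi\Lambda_\ell$.

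Together, Theorems 1 and 2 separate what a linear network can represent from what it can learn. An index $S$ can be represented at depth about $S$. Learning it from an isotropic initialization requires $L\ge e^{\pi(S-4)}$.

## 5 Linear NNs Can Develop Specialized Kernels

### 5.1 Tasks That Approach the Limit

Let $H$ and $\Sigma$ be commuting positive definite $C\times C$ matrices. They define a *commuting task* with inputs $X=\Sigma^{1/2}$, teacher $H^{N/2}$ and targets $y_d=XH^{N/2}e_d$. We train square layers on the loss $\frac12\|(W-H^{N/2})X\|_F^2$, starting from $W_\ell=\sigma I$ for any $\sigma>0$. Initially all subkernels equal $N\sigma^{2L}\Sigma$, so $S=1$.

As in Saxe et al. (2014), the layers remain equal and diagonal in a common eigenbasis of $H$ and $\Sigma$. Along an eigenvector with respective eigenvalues $b$ and $\lambda$, their entry obeys

$$
\dot\zeta=\lambda\zeta^L(b^{N/2}-\zeta^N),\qquad \zeta(0)=\sigma .
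$$

Thus $W_\ell\to H^{1/2}$ and the loss tends to zero. We refer to this limit as the *trained network*.

**Theorem 4.** *Fix $L\ge1$.*

*(a) For every $\varepsilon>0$, there is a commuting task whose trained network has $S\ge\Gamma_L-\varepsilon$.*

*(b) For every $C\ge2$, there is a commuting task with $C$ heads whose trained network has $\mathrm{KSM}(c,c)\ge c_0\min\{C,\log(L+1)\}$ for every head $c$. Here $c_0>0$ is absolute.*

Theorems 2 and 4(a) form our central result: at every depth, the supremum of the specialization reachable from isotropic initialization is exactly $\Gamma_L$. One hidden layer already allows an index arbitrarily close to two. Part (b) shows that the optimal order can be reached by all heads at once, for any number of heads.

The tasks, given in Appendix D, arrange the heads in groups. The teacher treats the mean direction of a group differently from the contrasts within it. The backward norms $\alpha_\ell$ are controlled by the contrasts, while the forward norms $\beta_\ell$ are controlled by the mean. The ratio of the two eigenvalues then selects the group's layer profile.

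### 5.2 Whitened Inputs and Targets of Equal Norm

These examples use anisotropic inputs, whereas the linear experiment of Shan and Bordelon used inputs drawn from a sphere and statistically identical teachers. One might hope that whitened inputs and equal target variances would restore their conclusion. They change only the constant.

**Theorem 5.** *(a) A balanced network with zero squared loss on inputs satisfying $XX^\top=I$ has $S\le\frac1{2\pi}\log L+O(1)$.*

*(b) For all sufficiently large $L$, there is a commuting task with $X=I$ whose targets have equal norms and pairwise cosines of magnitude at most $2/L$, and whose trained network satisfies*

$$
S=\Big(\frac1{2\pi}+o(1)\Big)\log L,\qquad \mathrm{KSM}(c,c)\ge\frac19\log L\quad\text{for every }c .
$$

The factor of two arises because, with whitened inputs, profiles can concentrate near the output layer but not near the input layer. The proof is in Appendix E.

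### 5.3 Strong Specialization Requires Ill Conditioning

The teachers above have widely spread singular values. For balanced networks this is unavoidable.

**Theorem 6.** *Let $\kappa\ge3$. If a network is balanced and the nonzero singular values of $W$ lie within a factor $\kappa$ of one another, then at any depth*

$$
S\le\frac1\pi\log\log\kappa+O(1).
$$

*For large $\kappa$, commuting tasks with $N=\lfloor\log\kappa\rfloor$ attain this bound up to an additive constant.*

The proof is in Appendix F. The bound is consistent with the absence of visible specialization in a shallow linear network with a random teacher.

## 6 Conclusions

Kernel specialization does not require a nonlinear activation. A linear network can produce it by letting different heads rely on different layers. From isotropic initialization, the conservation laws of gradient flow limit this mechanism, so that $L+1$ layers provide only as much specialization as about $\frac1\pi\log L$ unconstrained ones. We identified this limit exactly at every depth and constructed training runs that approach it.

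### Limitations and Future Directions

Our examples are extremal constructions. Heads in the same group share a subkernel, and the number of heads in Theorems 4(a) and 5(b) can be very large. We prove convergence only from scaled identity matrices. Appendix D.3 shows that vanishing initializations give the same KSM whenever they fit the data, but we do not prove that random ones do so.

Theorem 2 does not cover Gaussian initialization at a fixed nonzero scale without weight decay, and this case remains open. Full connectivity is necessary. If the hidden layers are constrained to be diagonal, then $X=W_\ell=I$ and $y_c=e_c$ give $K^{c,c}=I+Le_ce_c^\top$. Hence $S=CN/(C+L)$, which tends to $L+1$ as $C\to\infty$.

## Appendix A: A Trace Inequality and Arbitrary Weights

**Lemma A.1.** *Let $T$ be a nonnegative square matrix whose columns sum to one. Let $\phi_i$ be vectors with $\sqrt{T_{ij}T_{ji}}\ge\sqrt{T_{ii}T_{jj}}\,\phi_i\cdot\phi_j$ for all $i,j$. If $g\cdot\phi_i\ge1$ whenever $T_{ii}>0$, then $\operatorname{tr}T\le\|g\|^2$.*

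*Proof.* Put $p_i=T_{ii}$. Then

$$
\Big\|\sum_ip_i\phi_i\Big\|^2\le\sum_{i,j}\sqrt{p_jT_{ij}\cdot p_iT_{ji}}\le\frac12\sum_{i,j}(p_jT_{ij}+p_iT_{ji})=\operatorname{tr}T .
$$

Hence $\operatorname{tr}T\le g\cdot\sum_ip_i\phi_i\le\|g\|\sqrt{\operatorname{tr}T}$. ∎

The matrix $T=\mathrm{KSM}/C$ has column sums one and trace $S$. By (3), the lemma applies with $\phi_c=\sqrt{\rho_c}$, taking $\phi_c=0$ if $B(c,c)=0$. Therefore

$$
g\cdot\sqrt{\rho_c}\ge1\ \text{ whenever }B(c,c)>0\quad\Longrightarrow\quad S\le\|g\|^2. \tag{5}
$$

If $g\ge0$ and $\rho_c$ is a mixture of probability vectors, concavity of the square root shows that it suffices to check the hypothesis on each component.

*Proof of Theorem 1.* Taking $g=(1,\dots,1)$ in (5) gives $S\le N$.

For the example, let $C=P=N$ and $R>1$. For $0\le\ell\le N$ and $1\le d\le N$, set $\gamma_{d-1}(d)=R$, $\gamma_d(d)=1/R$, and $\gamma_\ell(d)=1$ otherwise. Take positive diagonal matrices with $X_{dd}^2=\gamma_0(d)$ and $(W_\ell)_{dd}^2=\gamma_\ell(d)/\gamma_{\ell-1}(d)$. Let the targets be the network's outputs, so $y_d\propto e_d$. Each subkernel is diagonal, with

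$$
(K^{c,c})_{dd}=\gamma_N(c)\sum_{\ell=0}^L\frac{\gamma_\ell(d)}{\gamma_{\ell+1}(c)} .
$$

The sum is at least $R^2$ if $d=c$ and at most $NR$ otherwise. Thus $\mathrm{KSM}\to NI$ as $R\to\infty$. ∎

## Appendix B: The Limit for Isotropic Networks

### B.1 Spectral Form of the Subkernels

In an isotropic network, choose $s_1,\dots,s_N$ with $\Lambda_\ell=(s_{\ell+1}-s_\ell)I$ and $\min_\ell s_\ell=0$. The formulas

$$
H_{\ell-1}=W_\ell^\top W_\ell-s_\ell I,\qquad H_\ell=W_\ell W_\ell^\top-s_\ell I
$$

then define $H_0,\dots,H_N$ consistently. These matrices are positive semidefinite. This is immediate in the balanced case. In the square case they all have the same spectrum, and some $s_\ell$ is zero.

Since $H_\ell W_\ell=W_\ell H_{\ell-1}$, induction gives

$$
F_\ell^\top F_\ell=\prod_{k\le\ell}(H_0+s_kI),\qquad \alpha_\ell(c)=e_c^\top\prod_{k\ge\ell+2}(H_N+s_kI)\,e_c .
$$

Let $q(a)=\prod_{k=1}^N(a+s_k)$. Its divided difference telescopes:

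$$
q[a,b]:=\frac{q(a)-q(b)}{a-b}=\sum_{\ell=0}^L\ \prod_{k\ge\ell+2}(a+s_k)\prod_{k\le\ell}(b+s_k).
$$

The spectral measure of a symmetric matrix at a vector assigns to each eigenvalue the squared norm of the vector's projection onto that eigenspace. Let $\mu_c$ be the spectral measure of $H_N$ at $e_c$, and let $\nu_d$ be that of $H_0$ at $Xy_d$. Then

$$
B(c,d)=\iint q[a,b]\,\mu_c(da)\,\nu_d(db). \tag{6}
$$

In the balanced case, $H_0=(W^\top W)^{1/N}$ and $H_N=(WW^\top)^{1/N}$, and $q[a,b]$ becomes

$$
h(a,b)=\sum_{\ell=0}^La^{L-\ell}b^\ell .
$$

Each profile is then a mixture of the entrywise squares of the vectors $\psi_r$, where $r^2=b/a$.

### B.2 Imbalance Does Not Help

**Lemma B.1.** *Let $a,b,a',b'>0$, and put $r=\sqrt{b/a}$ and $r'=\sqrt{b'/a'}$. Then*

$$
\chi_q:=\frac{q[a,b']\,q[a',b]}{q[a,b]\,q[a',b']}\ \ge\ (\psi_r\cdot\psi_{r'})^2 .
$$

*Proof.* For $q(a)=a^N$, this is Cauchy–Schwarz applied to the two sums in the numerator. We use the subscript $h$ for this case. In general, define

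$$
E_q(a,b)=\partial_a\partial_b\log q[a,b]=\frac{q'(a)q'(b)}{(q(a)-q(b))^2}-\frac1{(a-b)^2}.
$$

We claim that $E_h\le E_q\le0$ on $(0,\infty)^2$. By symmetry and continuity, assume $b=ae^{2\tau}$ with $\tau>0$.

All roots of $q'$ are real and nonpositive, so $q'$ is log-concave on $(0,\infty)$. Jensen's inequality gives

$$
q[a,b]=\int_0^1q'\big((1-t)a+tb\big)\,dt\ge\int_0^1q'(a)^{1-t}q'(b)^t\,dt\ge\sqrt{q'(a)q'(b)} .
$$

This proves $E_q\le0$.

Next write $q(a)=\sum_iq_ia^i$, where $q_i\ge0$. Since $\sinh(i\tau)/i$ increases with $i$, Cauchy–Schwarz gives

$$
\begin{aligned}
q(b)-q(a)&=2\sum_{i\ge1}q_i(ab)^{i/2}\sinh(i\tau)\\
&\le\frac{2\sinh(N\tau)}N\sum_iiq_i(ab)^{i/2}
\le\frac{2\sinh(N\tau)}N\sqrt{ab\,q'(a)q'(b)} .
\end{aligned}
$$

Both steps are equalities for $q(a)=a^N$, so $E_q\ge E_h$.

Finally, $\log\chi_q=-\int_a^{a'}\!\int_b^{b'}E_q$. If $(a'-a)(b'-b)\ge0$, then $E_q\le0$ gives $\chi_q\ge1$. Otherwise $E_q\ge E_h$ gives $\chi_q\ge\chi_h$. Either inequality proves the lemma. ∎

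### B.3 Proof of Theorem 2

Let $z$ be the point of the convex hull in (4) nearest to the origin. Then $g=z/\|z\|^2$ satisfies $\|g\|^2=\Gamma_L$ and $g\cdot\psi_r\ge1$ for all $r$.

We show that any matrix of the form (6), with finitely supported nonnegative measures on $[0,\infty)$, satisfies

$$
\sum_c\frac{w_cB(c,c)}{\sum_{c'}w_{c'}B(c',c)}\le\Gamma_L\qquad\text{for all }w_c>0, \tag{7}
$$

where terms with zero denominator are omitted. Absorb $w_c$ into $\mu_c$. By shifting all atoms slightly to the right and taking a limit, we may assume they are positive.

Let $\sum_c\mu_c$ have atoms $a_i$ with masses $m_i>0$, and put $Q(b)=\sum_im_iq[a_i,b]$. Among the atoms of all the $\nu_d$, choose $b_i$ to maximize $q[a_i,b]/Q(b)$. Term $c$ of (7) is

$$
\frac{\sum_i\mu_c(\{a_i\})\int q[a_i,b]\,\nu_c(db)}{\int Q(b)\,\nu_c(db)}\le\sum_i\mu_c(\{a_i\})\frac{q[a_i,b_i]}{Q(b_i)} .
$$

Summing over $c$ bounds the left side of (7) by the trace of the matrix $T_{ij}=m_iq[a_i,b_j]/Q(b_j)$. Its columns sum to one. By Lemma B.1, it satisfies the hypothesis of Lemma A.1 with $\phi_i=\psi_{\sqrt{b_i/a_i}}$. This proves (7) and the first statement.

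For the second statement, split (1) into the term $\ell=0$, the term $\ell=L$, and the rest. The left side of (7) is subadditive in nonnegative matrices $B$. Each end term has rank one and contributes at most $1$. The chain $W_2,\dots,W_L$ remains isotropic during training. Applying B.1 to this chain, with the vectors $W_N^\top e_c$ and $W_1Xy_d$, puts the remaining terms in the form (6) with a polynomial of degree $L-1$. They contribute at most $\Gamma_{L-2}$. ∎

## Appendix C: Estimates of $\Gamma_L$

Any $g$ with $g\cdot\psi_r\ge1$ for all $r$ gives $\Gamma_L\le\|g\|^2$. For $L\le2$, the vector $g=\psi_0+\psi_\infty$ qualifies. The midpoint of $\psi_0$ and $\psi_\infty$ gives $\Gamma_L\ge2$. Hence $\Gamma_1=\Gamma_2=2$.

For a vector $u$, write $u(r)=\sum_{j=0}^Lu_jr^j$, and let $\bar u$ be its reversal. Note that $\psi_{1/r}=\bar\psi_r$.

**Upper bound.** The coefficients $\omega_j=4^{-j}\binom{2j}j$ of $(1-r)^{-1/2}$ satisfy $\sum_{i+j=n}\omega_i\omega_j=1$, and $\omega_j^2\le1/(\pi j)$ for $j\ge1$. Define

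$$
u_0=1,\qquad u_j=\omega_j/\sqrt2\quad(1\le j\le L).
$$

Let $0\le r<1$ and $\Omega=\sum_{j\le L}\omega_jr^j$. Then $\Omega\ge1$ and $\Omega^2\ge(1-r^N)/(1-r)$. Since $u(r)=\Omega/\sqrt2+1-1/\sqrt2$,

$$
u(r)^2\ge\frac{\Omega^2+1}2\ge\frac{1-r^N}{2(1-r)}+\frac{1-r^N}{2(1+r)}=\frac{1-r^N}{1-r^2}. \tag{8}
$$

Also $\bar u(r)\ge r^Lu(r)$. Thus $g=u+\bar u$ satisfies $g(r)^2\ge(1-r^{2N})/(1-r^2)$, which says that $g\cdot\psi_r\ge1$. Symmetry and continuity extend this to all $r$. Finally,

$$
\|g\|^2=3+\sum_{j=1}^L\omega_j^2+2(\sqrt2-1)\omega_L\le\frac1\pi\log L+4 .
$$

**Lower bound.** On $[1/e,1)$, take the measure $dp=\sqrt{1-r^{2N}}\,dr/(1-r^2)$. Its mass $m$ satisfies

$$
m\ge\int_{1/e}^1\sum_{j=0}^Lr^{2j}\,dr\ge\frac12\log L-O(1).
$$

Let $v=\int\psi_r\,dp$. Then $v_0\le\pi/2$, and the Wallis integrals give

$$
0\le v_j\le\int_0^1\frac{r^j\,dr}{\sqrt{1-r^2}}\le\sqrt{\frac\pi{2j}}\qquad(j\ge1).
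$$

It follows that $v\cdot\bar v=O(1)$ and $\|v+\bar v\|^2\le\pi\log L+O(1)$. The point $(v+\bar v)/(2m)$ lies in the convex hull in (4), so $\Gamma_L\ge\frac1\pi\log L-O(1)$. This point uses only $r\in[1/e,e]$. ∎

## Appendix D: Grouped Tasks

For the trained network of a commuting task, $H_0=H_N=H$. Put $M_c(b)=\int h(a,b)\,\mu_c(da)$. By B.1, $K^{c,c}=\Sigma M_c(H)$, and so

$$
B(c,d)=e_d^\top\Sigma^2H^NM_c(H)e_d,\qquad w_c^{-2}=\operatorname{tr}\big(\Sigma^2M_c(H)^2\big). \tag{9}
$$

Divide the heads into $n$ groups of sizes $m_k\ge2$. Within group $k$, let $\Pi_k$ be the projection onto the constant vector. Take $H$ and $\Sigma$ block diagonal, with respective blocks

$$
r_k\Pi_k+r_k^{-1}(I-\Pi_k),\qquad \lambda_k\Pi_k+\epsilon(I-\Pi_k).
$$

All heads in group $k$ have the same polynomial

$$
M_k(b)=(1-1/m_k)\,h(1/r_k,b)+h(r_k,b)/m_k .
$$

Let $c$ be in group $k$ and $d$ in group $j$. As $\epsilon\to0$, equation (9) gives

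$$
B(c,d)\to\frac{\lambda_j^2r_j^N}{m_j}M_k(r_j),\qquad w_k^{-2}\to\sum_j\lambda_j^2M_k(r_j)^2 .
$$

These limits are positive, so the KSM converges. It therefore suffices to compute in this limit and choose $\epsilon>0$ small at the end. The prefactor of $M_k(r_j)$ depends only on $j$ and cancels in (2).

### D.1 Proof of Theorem 4(a)

Choose finitely many $r_k\in(0,\infty)$ and positive probabilities $p_k$ with $\|\sum_kp_k\psi_{r_k}\|^{-2}>\Gamma_L-\varepsilon$. Put $Z_{kj}=\psi_{r_k}\cdot\psi_{r_j}$ and $n_k=\|(1,r_k,\dots,r_k^L)\|$. Then

$$
h(1/r_k,r_j)=r_k^{-L}n_kn_jZ_{kj}.
$$

Set $\lambda_k=1$ and $\hat w_k=(\sum_jh(1/r_k,r_j)^2)^{-1/2}$, and take

$$
m_k=\big\lceil Rp_kr_k^L/(n_k\hat w_k)\big\rceil .
$$

As $R\to\infty$, we have $M_k(r_j)\to h(1/r_k,r_j)$ and $w_k\to\hat w_k$. Hence $m_kw_kM_k(r_j)/R\to p_kZ_{kj}n_j$. By Jensen's inequality,

$$
S=\sum_k\frac{m_kw_kM_k(r_k)}{\sum_jm_jw_jM_j(r_k)}\ \longrightarrow\ \sum_k\frac{p_k}{(Zp)_k}\ge\frac1{p^\top Zp}>\Gamma_L-\varepsilon .\qquad∎
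$$

### D.2 Proof of Theorem 4(b)

Use $n=\min\{\lfloor C/2\rfloor,\lfloor\log_2N\rfloor\}$ groups whose sizes differ by at most one. For $1\le k\le n$, set $t_k=2^{-k}$, $r_k=e^{-t_k}$ and $\lambda_k^2=t_k$. Write $\asymp$ for equality up to absolute constant factors.

Since $r_k<1$, the value $M_k(b)$ lies between $\frac12h(1/r_k,b)$ and $h(1/r_k,b)$. Since $2/N\le t_k+t_j\le1$,

$$
M_k(r_j)\asymp e^{t_kL}\sum_{\ell=0}^Le^{-(t_k+t_j)\ell}\asymp\frac{e^{t_kL}}{t_k+t_j}.
$$

Summing geometric series gives $\sum_jt_j/(t_k+t_j)^2\asymp1/t_k$. Hence $w_k\asymp\sqrt{t_k}\,e^{-t_kL}$ and

$$
w_kM_k(r_j)\asymp t_j^{-1/2}\,2^{-|k-j|/2}.
$$

It follows that $\mathrm{KSM}(c,d)\asymp n\,2^{-|k-j|/2}$. Taking $d=c$ proves the claim. ∎

### D.3 Other Small Initializations

Fix a commuting task and the hidden widths. Consider a sequence of gradient flow runs whose initial weights and final losses tend to zero. Then $\Lambda_\ell\to0$, and the final maps converge to $H^{N/2}$ because $X$ is invertible.

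The final weights are bounded. Otherwise, normalizing them and passing to a subsequence would give a nonzero balanced network with $W=0$. This is impossible, since balanced layers have equal Frobenius norms and satisfy $W^\top W=(W_1^\top W_1)^N$.

Every limit point is thus balanced with $W=H^{N/2}$. By B.1, the subkernels of a balanced network depend only on $W$ and $X$. The KSM therefore converges to that of our trained network.

## Appendix E: Whitened Inputs

### E.1 Proof of Theorem 5(a)

Zero loss and $XX^\top=I$ give $Xy_c=W^\top e_c$. Thus $\beta_\ell(c)=e_c^\top H_N^{N+\ell}e_c$. Indexing the layers by $j=L-\ell$, we obtain

$$
\alpha_\ell(c)\beta_\ell(c)=\iint a^jb^{2N-1-j}\,\mu_c(da)\,\mu_c(db).
$$

Symmetrizing in $a$ and $b$ shows that $\rho_c$ is a mixture of the probability vectors

$$
j\mapsto\frac{r^{2j}+r^{2(2N-1-j)}}{\sum_{i<2N}r^{2i}},\qquad r\in[0,1].
$$

By (5), it suffices to find $g\ge0$ with $g(r)^2\ge\sum_{i<2N}r^{2i}$ on $[0,1]$. For $r<1$, equation (8) gives

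$$
\sum_{i<2N}r^{2i}=\frac{1-r^N}{1-r^2}\,(1+r^N+r^{2N}+r^{3N})\le u(r)^2+3Nr^N .
$$

Take $g_j=u_j+\sqrt{3/N}$. The arithmetic–geometric mean inequality gives $g(r)\ge u(r)+\sqrt{3N}\,r^{L/2}$, which is enough. Since $\sum_ju_j=O(\sqrt N)$, we have $\|g\|^2\le\frac1{2\pi}\log L+O(1)$. ∎

### E.2 Proof of Theorem 5(b)

All asymptotics below are as $N\to\infty$ and are uniform in the group indices.

**Construction.** Let $n=\lceil\log^2N\rceil$. Let $t_1<\dots<t_n$ be the geometric sequence from $(\log^2N)/N$ to $1/\log N$, with ratio $e^\Delta$. Then $\Delta\to0$ and $n\Delta\sim\log N$. Choose dyadic rationals $\eta\sim N^{-4}$ and $\delta_k\sim t_ke^{-2t_kN}$. Let $m$ be a large power of two such that $\eta m$ and all $\delta_km$ are integers.

Take $\Sigma=I$, and let $H$ have $n$ diagonal blocks of size $m$. The eigenvectors of each block are the columns of a normalized Hadamard matrix. Block $k$ has the following spectrum:

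| Eigenvalue | Fraction of columns |
|---|---|
| $e^{-t_k}$ | $1-\eta-\delta_k$ |
| $\theta_k$ | $\eta$ |
| $e^{t_k}$ | $\delta_k$ |

All entries of these eigenvectors have magnitude $m^{-1/2}$. Every head in block $k$ therefore has the spectral measure $\mu_k$ given by the table.

**Targets.** The first and third atoms contribute at most $2e^{-\log^2N}=o(\eta/N)$ to $\|y_c\|^2=\int b^N\mu_k(db)$. We can thus choose $\theta_k\in(0,1)$ so that $\|y_c\|^2=\eta$ exactly.

Targets in different blocks are orthogonal. Within a block, choose the $\eta m$ columns for $\theta_k$ uniformly at random. For two distinct rows, the products of their signs over all columns sum to zero. By Hoeffding's (1963) inequality for sampling without replacement, the sum over the chosen columns exceeds $\eta m/N$ in magnitude with probability at most $2\exp(-\eta m/(2N^2))$. For large $m$, a union bound gives a choice that works for all pairs. For $c\ne d$ we then have

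$$
|y_c\cdot y_d|=|(H^N)_{cd}|\le\eta/N+2e^{-\log^2N}\le2\eta/N .
$$

**Subkernels.** We use the bound $h(a,b)\le N\max(a,b)^L$ and the estimate

$$
h(e^{-t_k},e^{t_j})=e^{t_jL}\,\frac{1-e^{-(t_k+t_j)N}}{1-e^{-(t_k+t_j)}}\sim\frac{e^{t_jN}}{t_k+t_j}.
$$

Since $\eta N+\delta_kNe^{t_kL}=O(N^{-3})$, they give

$$
M_k(e^{t_j})\sim\frac{e^{t_jN}}{t_k+t_j},\qquad M_k(\theta_j)\le2N,\qquad M_k(e^{-t_j})=O(N^{-3}).
$$

For $c$ in block $k$ and $d$ in block $j$, it follows that

$$
B(c,d)=\int b^NM_k(b)\,\mu_j(db)=(1+o(1))\frac{t_j}{t_k+t_j}+O(N^{-3}),
$$

$$
\int M_k^2\,d\mu_j=(1+o(1))\frac{t_j}{(t_k+t_j)^2}+O(N^{-2}).
$$

Both main terms are at least $1/N$, so the additive errors are negligible. Put

$$
Z_{kj}=\frac{2\sqrt{t_kt_j}}{t_k+t_j}=\operatorname{sech}\frac{(k-j)\Delta}2,\qquad G_k=\sum_jZ_{kj}^2 .
$$

By (9), $w_c^{-2}=m\sum_j\int M_k^2\,d\mu_j\sim mG_k/(4t_k)$. Therefore

$$
\mathrm{KSM}(c,d)\sim\frac{n\,Z_{kj}G_k^{-1/2}}{\sum_iZ_{ij}G_i^{-1/2}}. \tag{10}
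$$

**Diagonal entries.** The integrals of $\operatorname{sech}(s/2)$ and $\operatorname{sech}^2(s/2)$ over $\mathbb R$ are $2\pi$ and $4$. Both functions are even and decrease on $[0,\infty)$. Comparing sums with integrals gives

$$
\Delta\sum_iZ_{ij}\le2\pi+o(1),\qquad 2-o(1)\le\Delta G_k\le4+o(1).
$$

By (10), every head has $\mathrm{KSM}(c,c)\ge(1-o(1))\,n\Delta/(2\sqrt2\,\pi)$. This exceeds $\frac19\log L$ for large $L$, because $2\sqrt2\,\pi<9$.

All but $o(n)$ indices $k$ are at distance at least $\sqrt{\log N}/\Delta$ from both ends. For such $k$, we have $\Delta\sum_iZ_{ik}\to2\pi$, and $\Delta G_i\to4$ for all $i$ within half that distance of $k$. The remaining $i$ contribute a vanishing fraction of the denominator in (10). These heads have $\mathrm{KSM}(c,c)\sim n\Delta/(2\pi)$. Thus $S\ge(\frac1{2\pi}-o(1))\log L$, and part (a) gives the matching upper bound. ∎

## Appendix F: Dependence on the Condition Number

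*Proof of Theorem 6.* In a balanced network, the nonzero eigenvalues of $H_0$ and $H_N$ are the nonzero singular values of $W$ raised to the power $2/N$. By B.1, the profiles are mixtures of the squares of $\psi_r$ with

$$
r\in\{0,\infty\}\cup[\kappa^{-1/N},\kappa^{1/N}].
$$

Let $n_0=\lceil N/\log\kappa\rceil\le N$, and let $u$ be the vector from Appendix C. Define $v$ by replacing each of its first $n_0$ entries with

$$
\frac e{n_0}\sum_{i<n_0}u_i=O(n_0^{-1/2}).
$$

For $\kappa^{-1/N}\le r\le1$ and $j<n_0$, we have $r^j\ge1/e$, and hence $v(r)\ge u(r)$. The argument after (8) shows that $g=v+\bar v+\psi_0+\psi_\infty$ satisfies $g\cdot\psi_r\ge1$ for every relevant $r$.

Since $v_j=O((j+1)^{-1/2})$, all cross terms in $\|g\|^2$ are $O(1)$. By (5),

$$
S\le\sum_{n_0\le j\le L}\omega_j^2+O(1)\le\frac1\pi\log\frac N{n_0}+O(1)\le\frac1\pi\log\log\kappa+O(1).
$$

For sharpness, take $N=\lfloor\log\kappa\rfloor$. The lower bound in Appendix C uses only $r\in[1/e,e]$. Applying the construction of D.1 to that point of the convex hull gives $S\ge\frac1\pi\log N-O(1)$. Its teacher $H^{N/2}$ has condition number at most $e^N\le\kappa$. ∎
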